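# Shortest Runs of Decomposition Algorithms for Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how few iterations the model decomposition algorithm of Hush and Scovel needs to solve the support vector machine (SVM) dual *exactly*, when its working sets have size $q$ and are chosen as well as possible. For $m$ samples spanning an affine space of dimension $d$ in feature space, the answer changes abruptly at $q=d+2$. Below this size, every nonseparable data set in general position requires a number of iterations that grows without bound with the slack multiplier $C$. From this size on, $O(dm\log m)$ iterations suffice, whatever the data and whatever $C$. We also show that the worst case number of iterations is $m/(q-d-1)$, up to an additive term that depends only on $d$. For $q\ge 3d+3$ we determine it within a factor of two. Like diameter bounds for polytopes, the upper bounds use an optimal solution to choose the steps.

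## 1 Introduction

The dual of the soft margin SVM (Cortes & Vapnik, 1995) is a quadratic program (QP) with one variable per sample. A decomposition algorithm repeatedly optimizes over a small *working set* of these variables and holds the others fixed. (Hush & Scovel, 2001) formulate a model algorithm of this kind and prove two convergence results for it. With chunking it reaches an exact solution, but the working sets contain all support vectors and the proof gives only an exponential bound on the number of iterations. With rate certifying pairs the working sets can have size two and the bound is polynomial in $m$, but the solution is approximate and the bound grows with $C$ and with the kernel values.

It is natural to ask whether the model algorithm is capable of both at once. *How large must the working sets be for some run to reach an exact solution in a number of iterations that does not depend on the numerical data, and how long is the shortest such run?* This is a question about decomposition itself, and its answer limits every selection rule. Knowing the solution does not make it trivial, because the algorithm cannot assign values to variables. It can only name a working set, and the optimum over that set may move those variables away from their final values.

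We show that the critical size is $d+2$, where $d$ is the affine dimension of the data in feature space. From that size on, an iteration with $q$ variables is worth asymptotically $q-d-1$ samples in the worst case. The number of support vectors plays no role. Section 2 states the problem, section 3 shows how an iteration can be steered, and sections 4 and 5 prove the lower and upper bounds.

## 2 Preliminaries

Let $S$ consist of $m$ samples with labels $y_i\in\{-1,1\}$ and feature vectors $z_i$ in a Hilbert space with norm $|\cdot|$. Let $Z=[y_1z_1,\dots,y_mz_m]$. The Wolfe dual is the problem of maximizing

$$R(\lambda)=\mathbf 1\cdot\lambda-\tfrac12|Z\lambda|^2\qquad\text{over}\qquad \Lambda=\{\lambda\in[0,C]^m:\ y\cdot\lambda=0\}. \tag{1}$$

Its optimal value is $R^*$. The *dimension* of $S$ is the dimension $d$ of the affine hull of the $z_i$. It is at most the rank of the Gram matrix, and we assume $d\ge1$. The matrix $A$ with columns $a_i=y_i(z_i,1)$ has rank

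$$n=d+1 .$$

Algorithm $A_1$ of (Hush & Scovel, 2001) starts at $\lambda(0)=0$. In each iteration it selects a working set $W$ and calls `QPSolve`, which maximizes $R$ over the points of $\Lambda$ that agree with the current point outside $W$. The set $W$ must contain a certifying pair. By Theorem 3 of that paper, this is the same as requiring that the iteration strictly increase $R$.

A subproblem may have many solutions. For the upper bounds we assume that `QPSolve` returns an extreme point of the solution set, and any extreme point will do. Call an index $i$ *free* if $0<\lambda_i<C$. At such an extreme point,

$$\text{the columns } a_i \text{ of the free indices in } W \text{ are linearly independent.} \tag{2}$$

Indeed, a dependence would give a direction along which $R$ is affine and along which we can move both ways. Optimality makes $R$ constant in that direction, which contradicts extremality.

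**Definition 1.** $T(m,d,q)$ is the least $k$ with the following property. For every $S$ with $m$ samples and dimension $d$, and every $C>0$, working sets of size at most $q$ can be chosen so that Algorithm $A_1$ reaches a solution of (1) within $k$ iterations. If there is no such $k$ then $T(m,d,q)=\infty$.

Throughout, $m\ge d+2$ and $2\le q\le m$.

## 3 Steering an Iteration using Sign Constraints

`QPSolve` accepts no constraints other than those of (1). Nevertheless, the choice of $W$ alone is enough to prescribe the direction in which each variable may move.

**Definition 2.** A *sign cone* is a product $\mathcal K=\mathcal K_1\times\dots\times\mathcal K_m$ in which each factor is $\{0\}$, $[0,\infty)$, $(-\infty,0]$ or $\mathbb R$. An iteration from $\lambda$ to $\lambda'$ *saturates* the index $i$ if $\lambda_i'\ne\lambda_i$ and $\lambda'_i\in\{0,C\}$.

**Lemma 1.** *Let $q\ge n+1$, let $\lambda\in\Lambda$ and let $\mathcal K$ be a sign cone. Put $P=\Lambda\cap(\lambda+\mathcal K)$, and let $P_q$ be the set of points of $P$ that differ from $\lambda$ in at most $q$ places. There is a working set $W$ with $|W|\le q$ for which the point $\lambda'$ returned by* `QPSolve` *has the following properties.*

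*(a) $\lambda'$ maximizes $R$ over $P_q$, and $R(\lambda')>R(\lambda)$ unless $W$ is empty.*

*(b) Either $\lambda'$ maximizes $R$ over $P$, or at least $q-n$ indices are saturated.*

*Proof.* The set $P_q$ is compact and contains $\lambda$. Among the maximizers of $R$ on $P_q$, let $\mu$ differ from $\lambda$ in the fewest places, and let $W$ be the set of those places. If $W\neq\emptyset$ then $R(\mu)>R(\lambda)$.

Since $R(\lambda')\ge R(\mu)$, concavity gives $R\ge R(\mu)$ on the segment from $\mu$ to $\lambda'$. Suppose some point of this segment agrees with $\lambda$ at an index of $W$. The first such point lies in $P_q$ and contradicts the choice of $\mu$. Hence $\lambda'_i-\lambda_i$ has the same strict sign as $\mu_i-\lambda_i$ for all $i\in W$. This proves (a), and shows that every index of $W$ is changed.

Let $F$ be the set of indices of $W$ that are free at $\lambda'$, so that $W\setminus F$ is the set of saturated indices. Suppose (b) fails. Then $|W\setminus F|\le q-n-1$, and there is a point $\lambda'+u\in P$ with $R(\lambda'+u)>R(\lambda')$.

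Put $\hat a_i=(a_i,1)$. By (2), the span of all the $\hat a_i$, taken modulo the span of those with $i\in F$, has dimension at most $n+1-|F|$. Apply Carathéodory's theorem for cones to $\sum_{i\notin W}u_i\hat a_i$ in this quotient. We obtain a vector $u'$ such that

- $\sum_i u_i'\hat a_i=\sum_iu_i\hat a_i$,
- $u'=u$ on $W\setminus F$, and
- outside $W$ each $u_i'$ is a nonnegative multiple of $u_i$, and at most $n+1-|F|$ of them are nonzero.

The coordinates in $F$ are free and differ from those of $\lambda$, so they can move a little in either direction. Thus $\lambda'+tu'\in P$ for small $t>0$. This point differs from $\lambda$ in at most $|W\setminus F|+n+1\le q$ places. Since $R(\lambda)$ depends only on $\sum_i\lambda_i\hat a_i$,

$$R(\lambda'+tu')=R(\lambda'+tu)>R(\lambda'),$$

which contradicts (a). ♦

We write $\mathtt{Step}(\mathcal K)$ for this iteration. By (a) it is a legitimate iteration of Algorithm $A_1$ whenever $W\ne\emptyset$. If $W=\emptyset$ it is skipped.

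## 4 Lower Bounds for the General Decomposition Algorithm

The results of this section hold for every selection rule and for every way of breaking ties in `QPSolve`. The first shows that small working sets fail on typical data.

**Theorem 1.** *Suppose that any $d+1$ of the $z_i$ are affinely independent and that the convex hulls of the two classes intersect. There is a $\beta>0$, depending only on $S$, such that every run with working sets of size at most $d+1$ satisfies*

$$R^*-R(\lambda(k))\ge 2C-2\beta^2k^2 .$$

*Consequently $T(m,d,q)=\infty$ for $q\le d+1$.*

*Proof.* A common point of the two hulls gives a vector $\delta\ge0$ that sums to one on each class and has $Z\delta=0$. Thus $R^*\ge R(C\delta)=2C$.

For each $W$ with $|W|\le d+1$, affine independence provides $\psi_W$ and $b_W$ with $y_i=\psi_W\cdot z_i+b_W$ for $i\in W$. Let $\beta=\max_W|\psi_W|$. If $\Delta$ is supported on $W$ and $y\cdot\Delta=0$, then

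$$\mathbf 1\cdot\Delta=\sum_{i\in W} y_i(\psi_W\cdot z_i+b_W)\Delta_i=\psi_W\cdot Z\Delta .$$

Put $p_k=|Z\lambda(k)|$. Since $R$ does not decrease,

$$\tfrac12(p_k^2-p_{k-1}^2)\le \mathbf 1\cdot(\lambda(k)-\lambda(k-1))\le\beta(p_k+p_{k-1}).$$

It follows that $p_k\le p_{k-1}+2\beta$, so $p_k\le2\beta k$. Summing the right-hand inequality gives $R(\lambda(k))\le\mathbf 1\cdot\lambda(k)\le2\beta^2k^2$.

Such sample sets exist for all $m\ge d+2$: take points in general position in $\mathbb R^d$ and label $d+2$ of them by a Radon partition. Letting $C\to\infty$ gives the last claim. ♦

A run that must change every variable needs $m/q$ iterations. The next theorem shows that, on average, $d+1$ places in each working set are lost.

**Theorem 2.** *Let $q\ge d+2$ and $m'=2\lfloor m/2\rfloor$. Then*

$$T(m,d,q)\ge\frac{m'-d-1}{q-d-1}.$$

*Proof.* Label the first $m'/2$ samples positive and the rest negative. Let $u$ be the indicator vector of $\{1,\dots,m'\}$. The $d\times m$ matrices $Z$ with $Zu=0$ form a space of dimension $d(m-1)$, and each of them defines a sample set. Let $\mathcal O$ be the subset on which

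1. the $z_i$ affinely span $\mathbb R^d$;
2. if $m$ is odd, $z_m$ lies outside the convex hull of the other negative samples;
3. no nonempty proper subset of the first $m'$ columns of $Z$ sums to zero.

We may choose $z_2,\dots,z_m$ arbitrarily, and condition 3 removes finitely many proper subspaces. So $\mathcal O$ is a nonempty open subset of that space.

Fix $Z\in\mathcal O$. On $\Lambda$ we have $R(\lambda)\le\mathbf 1\cdot\lambda\le Cm'=R(Cu)$. Equality forces $Z\lambda=0$ and $\lambda_i=C$ on the positive class. For even $m$ this gives $\lambda=Cu$. For odd $m$ it gives $\sum_i(C-\lambda_i)(z_i,1)=\lambda_m(z_m,1)$, with the sum over the negative samples $i<m$, and condition 2 again gives $\lambda=Cu$. Thus $Cu$ is the only solution.

Suppose $T=T(m,d,q)$ is finite, and for each $C$ take a run of length at most $T$ that ends at $Cu$. Along some sequence $C\to\infty$ these runs use the same working sets and each $\lambda(k)/C$ converges. Since $R(\lambda(k))\ge0$ we have $|Z\lambda(k)|^2\le2Cm$, so the limits lie in $\ker A$. Their differences give

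$$u=\Delta^1+\dots+\Delta^\tau,\qquad A\Delta^k=0,\qquad|\operatorname{supp}\Delta^k|\le q,\qquad\tau\le T. \tag{3}$$

By passing to a basis and rescaling we may assume that the $\Delta^k$ are linearly independent.

Form the bipartite graph that joins each term $\Delta^k$ to the indices in its support. The terms in one connected component sum to the restriction of $u$ to the indices of that component. This sum is nonzero and lies in $\ker Z$, so by condition 3 it equals $u$. Hence the graph is connected. It has at most $\tau q$ edges and at least $m'+\tau$ vertices.

Now fix such a graph and count the matrices $Z$ that can produce it. The numbers $y_i\Delta^k_i$ are edge weights whose sum is prescribed at every vertex: it is $0$ at a term and $y_iu_i$ at an index. The incidence matrix of a connected bipartite graph has rank one less than its number of vertices. So the tuples $(\Delta^1,\dots,\Delta^\tau)$ lie in an affine space of dimension at most $\tau q-m'-\tau+1$. For each linearly independent tuple, the matrices that annihilate it form a space of dimension $d(m-\tau)$. The matrices that produce the graph therefore lie in a semialgebraic set of dimension at most

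$$\tau q-m'-\tau+1+d(m-\tau).$$

Finitely many of these sets cover $\mathcal O$, so one of them has dimension at least $d(m-1)$. For that one, $\tau(q-d-1)\ge m'-d-1$. ♦

## 5 Convergence

Known rates for decomposition concern approximate solutions and depend on the data. The bound of (Hush & Scovel, 2001) is of order $LC^2m^4/\epsilon$, where $L$ measures the kernel. (List & Simon, 2007) reduce $m^4$ to $m^2$. (List & Simon, 2009) obtain $O(\log 1/\epsilon)$ iterations for strictly concave criteria, with a constant that depends on the instance. Exact solutions can be computed from subproblems by the sampling method of (Clarkson, 1995). Its adaptation to SVMs in (Balcázar, Dai, Tanaka, & Watanabe, 2008) has a bound that depends polynomially on a soft margin parameter.

The closest work concerns *circuit walks* for linear programs. Such a walk picks a support-minimal vector in the kernel of the constraint matrix and follows it to the boundary. For $m$ bounded variables and $n$ equations, (Dadush, Koh, Natura, & Végh, 2022) construct walks of length $O(n^2\log(n+\kappa_A)+m\log m)$, where $\kappa_A$ is a condition number. (Natura, 2026) gives the first polynomial bound free of condition numbers. After slack variables are added it is $O(m^2\log m)$. These constructions choose the direction of each step. With a quadratic criterion we cannot: a working set of $d+2$ samples leaves `QPSolve` with $d+1$ degrees of freedom, and its answer need not touch the boundary.

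For the rest of this section fix an extreme point $\lambda^*$ of the solution set of (1). Let $B$ be its set of free indices and $N$ the complement. By (2), $|B|\le n$. The results below hold from any feasible starting point.

### 5.1 Finite Step Convergence for Working Sets of Size $2d+3$

Call $i$ *settled* if $i\in N$ and $\lambda_i=\lambda_i^*$. For $F\subseteq B$, let $\mathcal K^F$ be the sign cone whose $i$-th factor is

- $\{0\}$ for $i\in F$,
- $\mathbb R$ for $i\in B\setminus F$,
- the set of nonnegative multiples of $\lambda^*_i-\lambda_i$ for $i\in N$.

Under $\mathtt{Step}(\mathcal K^F)$ settled indices stay settled, and every saturated index of $N$ becomes settled.

**Theorem 3.** *If $q\ge2d+3$ then*

$$T(m,d,q)\le\left\lceil\frac{m-2d-2}{q-2d-2}\right\rceil .$$

*Proof.* While more than $q$ indices are unsettled, apply $\mathtt{Step}(\mathcal K^\emptyset)$. The set $P$ of Lemma 1 contains $\lambda^*$. So the iteration either solves (1) or saturates at least $q-n$ indices, of which at least $q-2n$ lie in $N$. After at most $\lceil(m-q)/(q-2n)\rceil$ iterations, either (1) is solved or no more than $q$ indices are unsettled. In the latter case one iteration on all of them solves (1). ♦

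### 5.2 Convergence Rate for Large Samples

Theorem 3 allows the indices of $B$ to be saturated in every iteration. The number of iterations in which this happens can be bounded in terms of $d$ alone. We use the classical argument that a face is never optimized twice, as in the chunking theorem of (Hush & Scovel, 2001), but apply it only to $B$.

**Theorem 4.** *If $q\ge d+2$ then*

$$T(m,d,q)\le\frac{m}{q-d-1}+(d+2)3^{d+1}.$$

*Proof.* We run in phases until (1) is solved. A phase starts with $F=\emptyset$ and repeats $\mathtt{Step}(\mathcal K^F)$. If the new point maximizes $R$ over the set $P$ of that iteration, the phase ends. Otherwise the indices of $B$ that were just saturated are added to $F$.

In each phase at most $n$ iterations enlarge $F$, and one ends the phase. By Lemma 1(b) every other iteration settles at least $q-n$ indices, so the whole run has at most $m/(q-n)$ of those. It remains to show that there are at most $3^n$ phases.

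Label a phase by its final set $F$ together with the values $\lambda_i\in\{0,C\}$ for $i\in F$. There are at most $3^n$ labels. Suppose two phases have the same label. The variables in $N$ only move toward $\lambda^*$, so the final point of the later phase belongs to the last set $P$ of the earlier phase. Its criterion value is therefore no larger than the value at the end of the earlier phase. But every phase begins at a nonoptimal point with $\lambda^*\in P$, so by Lemma 1 its first iteration strictly increases $R$. This is a contradiction. ♦

### 5.3 A Polynomial Bound for Working Sets of Size $d+2$

We now remove the exponential dependence on $d$ at the critical size. In this subsection $q=n+1$.

The proof uses two kinds of iteration. The first reduces the gap $R^*-R(\lambda)$ by a fixed factor. The second reduces it in one stroke to the next scale present in the problem, however far away that is. The invariant (5) below and the first kind of iteration adapt the trapped variables and geometric progress of (Dadush et al., 2022). Pulling a direction toward the solution to protect those variables is an idea of (Natura, 2026). Separating scales by a spectral decomposition in a local norm is akin to the method of (Allamigeon, Dadush, Loho, Natura, & Végh, 2022). The main new task is to control where `QPSolve` goes.

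Put $e=\lambda-\lambda^*$ and $c=Z^TZ\lambda^*-\mathbf 1$. For all $u\in\mathbb R^m$ define the convex function

$$G(u)=R^*-R(\lambda^*+u)=\tfrac12|Zu|^2+c\cdot u .$$

The current gap is $E=G(e)$, which we assume is positive. Primes denote values after an iteration. Note that $G(u)$ may be negative when $\lambda^*+u$ is infeasible.

A *move* is a vector $\Delta$ with $\lambda+\Delta\in\Lambda$ and $G(e+\Delta)\le E$. Optimality of $\lambda^*$ gives $c\cdot u\ge0$ whenever $\lambda^*+u\in\Lambda$. Therefore, for every move,

$$|Ze|^2\le2E,\qquad|Z\Delta|^2\le8E,\qquad|c\cdot\Delta|\le E. \tag{4}$$

We say that $u$ *conforms* to $g$ if each $u_i$ is a nonnegative multiple of $g_i$. The vectors that conform to $g$ form a sign cone $\mathcal K(g)$. Set

$$M=22mn,\qquad\kappa=5mM .$$

The next lemma thins out a direction so that `QPSolve` cannot overshoot it by much.

**Lemma 2.** *Let $y\cdot g=0$ and $|Zg|^2\le4E$. There is a $\tilde g$ conforming to $g$, with $y\cdot\tilde g=0$ and $|\tilde g_i|\le|g_i|$ for all $i$, such that*

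$$G(e+\tilde g)\le G(e+g)+\frac{E}{2n}$$

*and every move $\Delta$ conforming to $\tilde g$ satisfies $|\Delta_i|\le M|\tilde g_i|$ for all $i$.*

*Proof.* Start with $\tilde g=g$. While some conforming move $\Delta$ violates the last condition, replace $\tilde g$ by $\tilde g-t\Delta$, where

$$t=\min\{\tilde g_i/\Delta_i:\Delta_i\ne0\}<1/M .$$

This reverses no sign, increases no $|\tilde g_i|$, and shrinks the support. So it happens at most $m$ times. Put $\eta=m/M=1/(22n)$. By (4), the total change $w=g-\tilde g$ satisfies $|Zw|\le\eta\sqrt{8E}$ and $|c\cdot w|\le\eta E$. Also $|Z(e+g)|\le(2+\sqrt2)\sqrt E$. Hence

$$G(e+\tilde g)-G(e+g)\le\left((2+\sqrt2)\sqrt8+4\eta+1\right)\eta E\le11\eta E=\frac E{2n}.\qquad ♦$$

Let $s_i=\min\{\lambda_i^*,C-\lambda_i^*\}$. The *near bound* of $i$ is a fixed one of $0$ and $C$ at distance $s_i$ from $\lambda^*_i$. An index is *marked* from the first time that $\lambda_i$ equals its near bound, the starting point included, and it stays marked. Put $\rho_i=s_i$ if $i$ is marked and $\rho_i=C/2$ otherwise. We maintain the invariant

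$$|e_i|\le M\rho_i,\qquad i=1,\dots,m. \tag{5}$$

It holds automatically for unmarked indices, and for an index at the moment it is marked. Lemmas 3 to 6 assume that (5) holds at the current point.

**Lemma 3.** *There is an iteration that preserves (5) and either marks a new index or gives $E'\le(1-\frac1{2n})E$.*

*Proof.* Consider the linear program

$$\max\ \sum_it_ic_ie_i\qquad\text{s.t.}\qquad\sum_it_ie_ia_i=\frac1nAe,\qquad\sum_{i\in B}t_i\le1,\qquad t\ge0. \tag{6}$$

The point $t=\mathbf 1/n$ is feasible and has value $c\cdot e/n$. If (6) is bounded, let $t$ be a basic optimal solution. Otherwise let $t$ be an improving extreme ray, scaled to have value $E$. In both cases $t$ has at most $n+1$ nonzero entries and $t_i\le1$ on $B$.

Put $g_i=-t_ie_i$. In the first case $Ag=-Ae/n$ and $c\cdot g\le-c\cdot e/n$. In the second case $Ag=0$ and $c\cdot g=-E$. Either way, $y\cdot g=0$, $|Zg|^2\le 2E$ and $G(e+g)\le(1-\frac1n)E$.

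Take $\tilde g$ from Lemma 2 and apply $\mathtt{Step}(\mathcal K(\tilde g))$. Since $\tilde g$ has at most $q$ nonzero entries, $P_q=P$, and $\lambda'$ maximizes $R$ over $P$. By Lemma 2, $e_i'=(1-t_i')e_i$ with $0\le t'_i\le Mt_i$.

We check (5) for a marked index $i$. If $i\in N$ then $\rho_i=0$, so $e_i=e_i'=0$. Let $i\in B$, so that $t_i'\le M$. If $\lambda_i$ lies between $\lambda_i^*$ and the near bound, then $|e_i|\le s_i$ and $|e_i'|\le Ms_i$. Otherwise either $|e'_i|\le|e_i|$, or $\lambda_i'$ lies between $\lambda^*_i$ and the near bound and $|e_i'|\le s_i$.

Suppose no new index is marked. For $i\in B$ the value $\lambda_i+\tilde g_i$ lies between $\lambda_i$ and $\lambda_i^*$. For $i\in N$ with $\tilde g_i\ne0$, the only bound it can violate is $\lambda_i^*$. Such an index is unmarked, so $\lambda_i'\ne\lambda_i^*$. Therefore an initial piece of the segment from $\lambda'$ to $\lambda+\tilde g$ lies in $P$. Optimality of $\lambda'$ and convexity of $G$ give $E'\le G(e+\tilde g)\le(1-\frac1{2n})E$. ♦

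For the second kind of iteration we measure each coordinate in units of $\rho_i$. Let

$$\mathcal L=\{u:\ y\cdot u=0,\ \ u_i=0\text{ whenever }\rho_i=0\},$$

and on $\mathcal L$ let $\|u\|_p$ be the $\ell_p$ norm of $(u_i/\rho_i)_{\rho_i>0}$. By (5), $e\in\mathcal L$ and $\|e\|_\infty\le M$. Define the convex cone

$$\mathcal D=\{u\in\mathcal L:\ u_ie_i\le0\text{ whenever }|e_i|\ge\rho_i/2\}.$$

**Lemma 4.** *Let $g\in\mathcal D$, and suppose that every move $\Delta$ conforming to $g$ has $\|\Delta\|_\infty<1/2$. Then $\mathtt{Step}(\mathcal K(g))$ preserves (5) and either marks a new index or gives $E'\le G(e+g)$.*

*Proof.* A bound at distance less than $\rho_i$ from $\lambda^*_i$ can only be the near bound of an unmarked index.

Let $i$ be an index that the iteration changes. If $|e_i|\ge\rho_i/2$, then $\lambda_i'$ lies strictly between $\lambda_i$ and $\lambda_i^*$, so it is not a bound. If $|e_i|<\rho_i/2$, then $|e'_i|<\rho_i$. So (5) is preserved, and any saturated index is newly marked.

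Suppose no new index is marked. Then none is saturated, and by Lemma 1(b) $\lambda'$ maximizes $R$ over $P$. If $g_i\ne0$ and $\lambda'_i$ is a bound, then $\lambda_i'=\lambda_i$. This is not the near bound of an unmarked index, so $|e_i|\ge\rho_i>0$, and $g_i$ points from the bound toward $\lambda_i^*$. Hence an initial piece of the segment from $\lambda'$ to $\lambda+g$ lies in $P$, and convexity gives $E'\le G(e+g)$. ♦

Consider the eigenvalues of the quadratic form $|Zu|^2$ on $(\mathcal L,\|\cdot\|_2)$. Call an eigenvalue *large* if it is at least $36\kappa^2E$. Let $h$ be the greatest eigenvalue that is not large, with $h=0$ if there is none. Let

$$\gamma=-\min\{G(u):u\in\mathcal L,\ \|u\|_2\le\kappa\}\ \ge0 .$$

The eigenvalues and $\gamma$ are the scales mentioned above. They change only when a new index is marked.

**Lemma 5.** *There is an iteration that preserves (5) and either marks a new index or gives $E'\le\kappa^2h+\gamma$.*

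*Proof.* Let $\Pi$ be the orthogonal projection of $\mathcal L$ onto the span of the eigenvectors with large eigenvalues. Then $\|\Pi u\|_2^2\le|Zu|^2/(36\kappa^2E)$ on $\mathcal L$. By (4), for every move $\Delta\in\mathcal L$,

$$\|\Pi e\|_2<\frac1{4\kappa},\qquad\|\Pi\Delta\|_2<\frac1{2\kappa}. \tag{7}$$

For $u$ in the range of $\Pi$ put

$$\hat u=u-4\|u\|_2\,(e-\Pi e).$$

If $|e_i|\ge\rho_i/2>0$, then $(e-\Pi e)_i$ has the sign of $e_i$ and magnitude at least $\rho_i/4$, while $|u_i|\le\|u\|_2\rho_i$. Also $\|e-\Pi e\|_2\le\sqrt mM$. Consequently

$$\hat u\in\mathcal D,\qquad\Pi\hat u=u,\qquad\|\hat u\|_1\le\sqrt m\,(1+4\sqrt mM)\|u\|_2\le\kappa\|u\|_2. \tag{8}$$

Let $g$ minimize $\|g\|_1$ over $\{g\in\mathcal D:\Pi g=-\Pi e\}$. By (7) and (8) this set is nonempty and $\|g\|_1\le1/4$.

Let $\Delta$ be a move conforming to $g$, and put $u=\Pi\Delta$. For small $t>0$ the vector $g-t\Delta$ lies in $\mathcal D$ and satisfies $\|g-t\Delta\|_1=\|g\|_1-t\|\Delta\|_1$. The vector $g-t\Delta+t\hat u$ is then a competitor in the definition of $g$. It follows that

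$$\|\Delta\|_1\le\|\hat u\|_1\le\kappa\|\Pi\Delta\|_2<1/2,$$

so Lemma 4 applies to $g$.

Finally, $w=e+g$ satisfies $\Pi w=0$ and $\|w\|_2\le\sqrt mM+1/4\le\kappa$. Therefore

$$G(w)=|Zw|^2-G(-w)\le\kappa^2h+\gamma.\qquad ♦$$

**Lemma 6.** *If $E\le\gamma/\kappa^3$, there is an iteration that preserves (5) and marks a new index.*

*Proof.* Choose $u\in\mathcal L$ with $\|u\|_2\le\kappa$ and $G(u)=-\gamma$. Put $\theta=2E/\gamma\le2/\kappa^3$ and

$$g^0=\theta(u-2\kappa e).$$

Since $|u_i|\le\kappa\rho_i$, we have $g^0\in\mathcal D$ and $\|g^0\|_\infty\le3\kappa M\theta\le6M/\kappa^2$. The point $e+g^0=(1-2\kappa\theta)e+\theta u$ is a convex combination of $e$, $u$ and $0$. Hence $G(e+g^0)\le E-\theta\gamma=-E$.

Let $g$ be the least positive multiple of $g^0$ with $G(e+g)=-E$. Write $G(e+tg)=E-\alpha t+\frac12|Zg|^2t^2$. The derivative at $t=1$ is nonpositive, so $\alpha\ge|Zg|^2$. Thus $2E=\alpha-\frac12|Zg|^2\ge\frac12|Zg|^2$, and Lemma 2 applies.

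It gives $\tilde g\in\mathcal D$ with $G(e+\tilde g)<0$, such that every move conforming to $\tilde g$ has $\|\Delta\|_\infty\le6M^2/\kappa^2<1/2$. Apply Lemma 4 to $\tilde g$. The gap cannot be negative, so a new index is marked. ♦

These iterations are combined in the following round. A round is cut short as soon as a new index is marked or the gap reaches zero.

**Algorithm $A_3$: One Round with Working Sets of Size $d+2$.**

1. Perform the iteration of Lemma 5.
2. Perform the iteration of Lemma 3 a total of $\lceil2n\ln(72\kappa^4)\rceil$ times.
3. If $E\le\gamma/\kappa^3$, perform the iteration of Lemma 6.

**Theorem 5.** *At most $2m+n$ rounds of Algorithm $A_3$ solve (1). Consequently, for all $q\ge d+2$,*

$$T(m,d,q)\le(2m+n)\left(2n\ln(72\kappa^4)+3\right)=O(dm\log m),$$

*where $\kappa=110m^2n$ and the implied constant is absolute.*

*Proof.* Let $\nu$ be the number of large eigenvalues, counted with multiplicity. Since $Z$ has rank $n-1$ on $y^\perp$, we have $\nu\le n-1$ while $E>0$. By the Courant–Fischer theorem, $\nu$ is the greatest dimension of a subspace of $\mathcal L$ on which

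$$|Zu|^2\ge36\kappa^2E\,\|u\|_2^2 .$$

Lowering $E$ cannot lower $\nu$. Marking an index $i$ changes neither $\mathcal L$ nor the norm within the hyperplane $u_i=0$, so it lowers $\nu$ by at most one. Thus the integer

$$\Phi=\nu+2\cdot(\text{number of marked indices})$$

never decreases, increases whenever an index is marked, and lies between $0$ and $2m+n-1$. It suffices to show that every round that leaves $E>0$ increases $\Phi$.

Consider such a round in which steps 1 and 2 mark nothing. Let $h$ and $\gamma$ have their values from the start of the round. By Lemmas 5 and 3, after step 2

$$0<E\le\frac{\kappa^2h+\gamma}{72\kappa^4}.$$

If $\kappa^2h\ge\gamma$, then $h\ge36\kappa^2E>0$. So the eigenvalue $h$ has become large and $\nu$ has increased. Otherwise $E\le\gamma/\kappa^3$, and step 3 marks a new index. ♦

### 5.4 Summary of Rates

By Theorems 1 and 5, $T(m,d,q)$ is finite if and only if $q\ge d+2$, and it is $O(dm\log m)$ whenever it is finite. In that range Theorems 2 and 4 give

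$$\frac{m-d-2}{q-d-1}\ \le\ T(m,d,q)\ \le\ \frac m{q-d-1}+(d+2)3^{d+1},$$

so that

$$\lim_{m\to\infty}\frac{T(m,d,q)}m=\frac1{q-d-1}.$$

For $q\ge3d+3$ we have $q-2d-2\ge(q-d-1)/2$. Theorems 2 and 3 then give, for every $m$,

$$\left\lceil\frac{m-d-2}{q-d-1}\right\rceil\ \le\ T(m,d,q)\ \le\ 2\left\lceil\frac{m-d-2}{q-d-1}\right\rceil .$$

## 6 Discussion

This paper determines when the model decomposition algorithm can solve the SVM dual exactly in a number of iterations that is independent of the numerical data. Two samples suffice for stepwise improvement, but this stronger property requires $d+2$. With $3d+3$ or more, the working sets of a well chosen run have total size $O(m)$. The results apply to kernels whose rank is below $m$, such as linear and polynomial kernels and low rank approximations. For a nonsingular Gram matrix $d=m-1$, and they say nothing.

The proofs of the upper bounds use no special property of the linear term or of the single equality constraint. They apply to any concave quadratic criterion over a box with linear equations, where $n$ is the rank of $Z$ stacked on the equation matrix. This includes support vector regression and $\nu$-SVMs. It also includes linear programs with bounded variables. If any $n$ columns of such a program are independent, an iteration on $n+1$ variables is an improving circuit step. Theorems 4 and 5 then give walks to an optimum of length at most $m+(n+1)3^n$ and $O(nm\log m)$ respectively.

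Our upper bounds use $\lambda^*$ to select working sets, so they are not training methods. The threshold itself is also visible to a rule that does not know $\lambda^*$. In (6), replace $B$ by the set of all indices and $1/n$ by $1/m$. A basic optimal solution gives a feasible point that differs from $\lambda$ in at most $d+2$ places and has gap at most $(1-1/m)E$. This is the familiar rate of minimum ratio circuit canceling (McCormick & Shioura, 2000). So always taking the most improving working set of size $d+2$ reaches accuracy $\epsilon$ in $\lceil m\ln(Cm/\epsilon)\rceil$ iterations. With size $d+1$, Theorem 1 shows that every rule needs $\Omega(\sqrt C)$ iterations on the data described there.

Finally, two questions remain open. The first is whether an inexpensive selection rule can approach the rates of section 5.4. The second is whether the additive term in Theorem 4 can be made polynomial in $d$.
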